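# ORDINAL INFLUENCE INFERENCE: SHARED RANKINGS FROM ONE TISSUE WITHOUT AN OUTCOME MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local influence inference asks for one ranking of neighbor features from outcomes observed at spatial focal points. Its existing guarantee requires independent neighborhoods and a correct parametric model, whereas a tissue section supplies overlapping neighborhoods and an unknown response. For categorical features in the plane, we show that two qualitative conditions can replace the outcome model: upgrading a neighbor never lowers the outcome, and neither does moving a higher-ranked neighbor closer. Responses may differ at every location, contain interactions of any order, and depend on all $N$ cells, with no bound on range and no rate of decay. For independently assigned cell types, averaging outcomes by the type of the nearest cell orders every pair whose effect exceeds $N^{-1/2}$, up to logarithmic factors. Thresholding the same scores controls false comparisons in finite samples. A stratified version attains this rate when types form an unknown Markov random field, with no mixing condition. The rate is optimal up to logarithms. Without the distance condition, no procedure improves on $N^{-1/4}$.

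## 1 INTRODUCTION

A spatial study often wants to learn *which kinds of neighbor promote an outcome most*. Anonymous (2027) formalized this question as Local Influence Inference and proposed LION, a bilinear model with an exponential distance kernel. They proved ranking consistency for independent bags under correct specification and an assumed identification condition. They left overlapping neighborhoods and feature interactions to future work.

These two extensions are hardest together. If every outcome can depend nonlinearly on every cell, a tissue contains no independent replicates. Changing one cell can change all the labels. Existing analyses restore an effective sample size by limiting the range of influence, prescribing its decay, or assuming smooth responses. The scientific premise is weaker than any of these: the ranking is shared, and nearer cells matter more.

We prove that this premise alone is a sufficient outcome assumption for nearly parametric ranking recovery. Our contributions are:

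- We give a finite-sample ranking guarantee from one planar tissue at resolution $N^{-1/2}$ up to logarithms, allowing unlimited range, interactions, and unknown anisotropy (Theorem 1).
- We extend the guarantee to spatially dependent types whose Markov law is unknown (Corollary 1).
- We show that the rate is optimal, and that monotonicity without the distance condition permits at best $N^{-1/4}$ (Theorem 2).

## 2 RELATED WORK

**Inference under interference.** Our score contrast is a difference in means. Sävje et al. (2021) show that it estimates an average direct effect at rate $\sqrt{d_{\rm avg}/N}$, where $d_{\rm avg}$ counts how many outcomes share an influencing unit with a typical outcome. We allow $d_{\rm avg}=N$. Leung (2022) studies global effects when the influence from beyond distance $s$ is at most $\psi(s)$, with $\sum_s s\psi(s)<\infty$. We allow $\psi\equiv1$. Li & Wager (2022) obtain root-$N$ limits on dense random graphs for smooth functions of the treated fraction, and Park & Wager (2026) treat convergent deterministic graphs. These works estimate effect sizes. We recover their order under different, purely ordinal outcome assumptions.

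**Shape restrictions.** Choi (2017) bounds effects under monotonicity in a known direction. Huang et al. (2025) test monotonicity in a specified exposure. Our distance condition is the arrangement-increasing property of Hollander et al. (1977). With two types, each response is a regular Boolean function (Muroga, 1971).

**Proof techniques.** We use Bessel's bound on monotone influences (see Benjamini et al., 1999), differentiation of product measures (Russo, 1981), and commuting projections (Efron & Stein, 1981). Telescoping over doubled blocks is familiar from particle systems (Gonçalves & Jara, 2014). The stratified score combines ideas of Besag (1974) and Mantel & Haenszel (1959). The lower bound adapts the random monotone formulas of Talagrand (1996). The main new steps are Lemmas 1 and 3.

## 3 PROBLEM FORMULATION: RANKING FROM ONE TISSUE

**Definition 1 (Tissue).** *A tissue has $N\ge3$ cells at fixed locations $\mathbf u_j\in\mathbb R^2$, with types $x_j\in\{1,\dots,G\}$, $G\ge2$. Each cell $i$ has an associated focal point $\mathbf z_i$. That point orders all cells by $\|\mathbf u_j-\mathbf z_i\|_i$, for a norm $\|\cdot\|_i$ and fixed tie-breaking, and cell $i$ comes first. Its outcome is $y_i=f_i(x)\in\{0,1\}$. We observe $(x,y)$ once.*

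The rules $(f_i)$ may be random with any joint law, so label noise may be spatially dependent. A cell without a measured focal point can be given $\mathbf z_i=\mathbf u_i$ and $f_i\equiv0$.

**Effect sizes.** Two types can be ordered only if their difference affects outcomes. Let $\mathcal P=\{i:x_i\in\{g,h\}\}$, and let $x^{i\to g}$ set cell $i$ to type $g$. Define

$$D_{gh}=\frac1N\sum_{i\in\mathcal P}\big|f_i(x^{i\to g})-f_i(x^{i\to h})\big|,\qquad R_{gh}(m)=\frac1N\sum_{i\in\mathcal P}\mathbb E_\pi\big|f_i(x^\pi)-f_i(x)\big|,$$

where $\pi$ uniformly shuffles the types of the first $m$ cells of $\mathcal P$ in the order of $i$. The first quantity is the effect of the nearest cell. The second is a two-type version of the within-bag permutation importance of Anonymous (2027). Put

$$\varepsilon_{gh}=\max\Big\{D_{gh},\ \max_m R_{gh}(m)/\sqrt m\Big\},$$

where $m$ runs over powers of two with $2\le m\le|\mathcal P|/2$. These effects are evaluated at the observed tissue, because with unlimited range a global event can switch all influence off.

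## 4 THE NEAREST-CELL SCORE

For each type, average the outcomes whose nearest cell has that type:

$$\widehat S_g=\frac1{N_g}\sum_{i:x_i=g}y_i,\qquad N_g=\#\{i:x_i=g\},$$

with $\widehat S_g=0$ if $N_g=0$. Rank types by $\widehat S_g$. The score needs no kernel, radius, or optimization.

## 5 THEORETICAL ANALYSIS

### 5.1 Generative Model

**Definition 2 (Ordinal Influence Model).** *There is $\mathbf S^*\in\mathbb R^G$ such that, for every rule $f_i$, every configuration, and all types with $S_g^*\ge S_h^*$:*

(O1) Shared ranking: *changing a cell from type $h$ to type $g$ does not decrease $f_i$.*

(O2) Distance ordering: *if a type-$h$ cell precedes a type-$g$ cell in the order of $i$, exchanging their types does not decrease $f_i$.*

LION with one-hot features and radius-defined bags satisfies this definition: write its Bernoulli label as $\mathbf 1\{U_i\le p_i(x)\}$ with $U_i$ uniform. So does any nonnegative nonincreasing kernel followed by any nondecreasing link. At each focal point the class is closed under AND and OR, which creates interactions of every order.

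### 5.2 Ranking Certification and Recovery

**Theorem 1 (Nearly parametric ranking from one tissue).** *Assume:*

(A1) Planar regularity: *for some $\gamma\ge1$, $|\mathbf z_i-\mathbf u_i|\le\gamma$ and $\gamma^{-1}|\cdot|\le\|\cdot\|_i\le\gamma|\cdot|$, where $|\cdot|$ is Euclidean length. Every unit disk contains at most $\gamma$ cells. Every closed disk of radius $\rho$ centered at a cell contains at least $\min\{\rho^2/\gamma,N\}$ cells.*

(A2) Random labeling: *types are i.i.d. and independent of the rules. Their unknown probabilities are all at least $\kappa>0$.*

(A3) Ordinal influence: *Definition 2 holds.*

*There is an absolute constant $C$ such that, with $\Lambda=(\gamma\kappa^{-1}\log N)^C$, the following holds for each $\delta\in(0,1)$. With probability at least $1-\delta$, all distinct types with $S_g^*\ge S_h^*$ satisfy*

$$\widehat S_g-\widehat S_h\ \ge\ \frac{\delta}{\Lambda}\,\varepsilon_{gh}-\frac{\Lambda}{\sqrt{\delta N}}.\tag{1}$$

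*In particular, declare $g$ above $h$ when $\widehat S_g-\widehat S_h>\Lambda/\sqrt{\delta N}$. On this event, every declaration is a true strict comparison, and every true comparison with $\varepsilon_{gh}>2\Lambda^2\delta^{-3/2}N^{-1/2}$ is declared.*

Thus, if shuffling bags of $m$ cells changes a constant fraction of outcomes, a tissue larger than one bag by a polylogarithmic factor suffices. The procedure does not need to know $m$.

**Why recovery follows.** We split the contrast into a nonnegative signal and fluctuations caused by shuffling small patches. A shuffle preserves type counts, so it alters the count inside a distant circle only when that circle crosses the patch. The $t$-th nearest cell has influence $O(t^{-1/2})$, while the circle through it has length $O(t^{1/2})$. These factors cancel. Up to logarithms, each outcome is therefore sensitive to as few patches as a short-range rule would be. Appendix B gives the proof.

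**Interpretation.** The factor $\delta$ multiplying the effect cannot simply be removed. Let types be fair bits, let $N$ be odd, and let every outcome be the majority of the whole tissue. The contrast is zero whenever both types occur, yet $D_{10}\ge1/2$ with probability of order $N^{-1/2}$.

### 5.3 Spatially Dependent Types

Let the cells form a square grid. Group interior sites into strata by checkerboard parity and by the types of their four neighbors. For a pair $g,h$, retain the sites having either type, and set

$$\widehat T_{gh}=\frac1N\sum_{\text{strata}}\ \sum_{i\text{ retained}}y_i\big(\mathbf 1\{x_i=g\}-\text{fraction of type }g\text{ among the stratum's retained sites}\big).$$

**Corollary 1 (Unknown Markov fields).** *Keep (A1) and (A3), and let types be independent of the rules. Suppose that the law of an interior site given all other sites depends only on its four neighbors, through a common unknown kernel with entries at least $\kappa$. Then (1) holds with $\widehat T_{gh}$ in place of $\widehat S_g-\widehat S_h$ and $D_{gh}$ in place of $\varepsilon_{gh}$.*

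This includes Potts models at every fixed positive temperature, including critical ones.

### 5.4 Monotonicity Alone: A Different Rate

Let types be independent fair bits. Call a tissue *local with gap $\varepsilon$* if $f_i(x)=\mathbf 1\{U_i\le\alpha_{x_i}\}$, with independent uniforms $U_i$ and $\alpha_0-\alpha_1\ge\varepsilon$. It satisfies Definition 2 with $S_0^*>S_1^*$, and $\mathbb ED_{01}\ge\varepsilon$.

**Theorem 2 (Optimality and the value of distance ordering).** *Fix any geometry with $N\ge4$. Suppose a procedure declares type $0$ above type $1$ with probability at least $1/2$ on every local tissue with gap $\varepsilon$.*

(a) Parametric limit. *If $\varepsilon\le1/(4\sqrt N)$, it makes this declaration with probability at least $1/4$ on a tissue whose outcomes ignore the types.*

(b) Limit without distance ordering. *If $\varepsilon\le e^{-6}N^{-1/4}$, it makes this declaration with probability at least an absolute $c_0>0$ on a tissue satisfying (O1) with $S_1^*>S_0^*$.*

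**Why the rate changes.** Monotone rules built from scattered groups of cells can imitate a local effect of the opposite sign and size $N^{-1/4}$. Condition (O2) excludes this imitation. Appendix D gives the construction.

## 6 CONCLUSION

In a regular planar tissue, a shared ranking and the ordering of influence by distance suffice for nearly root-$N$ ranking recovery. Overlap, interactions, and unlimited range cost only logarithmic factors at fixed confidence. Dropping the distance condition raises the required number of cells from about $\varepsilon^{-2}$ to at least order $\varepsilon^{-4}$. Continuous features and three-dimensional tissues remain open.

## REFERENCES

Anonymous. Local influence inference: Learning shared feature rankings from spatial neighborhoods. Submission to ICLR, 2027.

I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 90, 1999.

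J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 36, 1974.

D. Choi. Estimation of monotone treatment effects in network experiments. *JASA*, 112, 2017.

B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9, 1981.

P. Gonçalves and M. Jara. Nonlinear fluctuations of weakly asymmetric interacting particle systems. *Arch. Ration. Mech. Anal.*, 212, 2014.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.*, 5, 1977.

S. Huang, X. Li, and P. Toulis. Finite-sample valid randomization tests for monotone spillover effects. arXiv:2501.02454, 2025.

M. P. Leung. Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.*, 50, 2022.

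S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.*, 50, 2022.

N. Mantel and W. Haenszel. Statistical aspects of the analysis of data from retrospective studies of disease. *J. Natl. Cancer Inst.*, 22, 1959.

S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

B. Park and S. Wager. Treatment effect estimation under convergent network interference. arXiv:2603.25032, 2026.

L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 56, 1981.

F. Sävje, P. M. Aronow, and M. G. Hudgens. Average treatment effects in the presence of unknown interference. *Ann. Statist.*, 49, 2021.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

## A LIMITATIONS

The results concern finitely many types and regular planar geometry. Types must be independent of the response rules, so hidden confounding is excluded. Condition (O2) excludes influence that peaks at an intermediate distance. We have not optimized the exponent $C$, and the certification threshold is not calibrated for practice. Computing the ranking itself requires no threshold.

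## B PROOF OF THEOREM 1

We use two standard tail bounds. A sum of $r$ variables with ranges of length $b$, independent or sampled without replacement, deviates from its mean by more than $v$ with probability at most $2e^{-2v^2/(rb^2)}$ (Hoeffding, 1963). A binomial with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

### B.1 The two-type statement

Until Section B.5, there are $n\ge2$ cells with i.i.d. Bernoulli($p$) types, where $\kappa\le p\le1-\kappa$ and $q=1-p$. The rules are deterministic and satisfy Definition 2 with $S_1^*\ge S_0^*$.

Let $B_i(t)$ be the first $t$ cells in the order of $i$, or all cells if $t\ge n$. A set *splits* another if it contains some but not all of its cells. Assume that, for some $\Gamma\ge1$ and all $i,m,t$:

- (G1) $B_i(m)$ meets $B_l(m)$ for at most $\Gamma m$ indices $l$.
- (G2) $B_i(t)$ splits $B_l(m)$ for at most $\Gamma(m+\sqrt{mt})$ indices $l$.

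Let $L$ be the least power of two with $L\ge100\kappa^{-1}\log n$. Write $X\lesssim Y$ if $X\le(\Gamma L)^CY$ for an absolute $C$. Define

$$T=\sum_if_i(x)(x_i-\bar x),\qquad \mathcal E=\mathcal D+\sum_m\mathcal R_m/\sqrt m.$$

Here $\bar x$ is the mean type, $\mathcal D$ and $\mathcal R_m$ are the sums defining $D_{10}$ and $R_{10}(m)$ without their normalization, and $m$ runs over powers of two in $[2,n/2]$.

**Proposition 1.** *There is a function $\Theta(x)\ge0$ with*

$$\mathbb E(T-\Theta)^2\lesssim n,\qquad \mathbb E\frac{\mathcal E}{\Theta+\sqrt n}\lesssim1.$$

If $n<8L$, take $\Theta=0$. We assume $n\ge8L$ from now on. When $i$ is fixed, we name cells by their rank in its order and write $f=f_i$. We denote by $x^{ab}$ the configuration with ranks $a,b$ exchanged.

**Partial sums.** If $\sum_{j\le t}x_j\le\sum_{j\le t}x'_j$ for every $t$, then $f(x)\le f(x')$. Indeed, the $r$-th one of $x'$ is no later than the $r$-th one of $x$. Move the ones of $x$ forward to these positions in turn using (O2), then add the remaining ones using (O1).

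**Influences.** Append independent Bernoulli($p$) dummy cells, ignored by $f$, at ranks above $n$. Condition (O2) still holds, by (O1). For $a<b$ put

$$c_a=\mathbb E[f(x^{a\to1})-f(x^{a\to0})],\qquad \Delta_{ab}=f(x^{a\to1,b\to0})-f(x^{a\to0,b\to1})\ge0.$$

Expanding over the two coordinates gives $\mathbb E\Delta_{ab}=c_a-c_b$. Hence $c_t$ is nonincreasing, and it vanishes for $t>n$. Bessel's inequality gives $pq\sum_tc_t^2\le\operatorname{Var}f\le1/4$, so

$$c_t\lesssim t^{-1/2}.\tag{2}$$

### B.2 Sensitivity to patch shuffles

Fix $m\le n$, and put $B_l=B_l(m)$ and $k=L\sqrt m$. Call $x$ *balanced on $B_l$* if

$$\Big|\sum_{j\in B_l\cap B_i(t)}(x_j-p)\Big|\le k\quad\text{for all }i,t.$$

This fails with probability at most $2n^2e^{-2L^2}\le n^{-20}$.

Consider all configurations obtained from $x$ by rearranging types within $B_l$. Let $O_{il}(x)=1$ if $f_i$ takes both values on those that are balanced on $B_l$, and let $O_{il}(x)=0$ otherwise.

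**Lemma 1 (Few sensitive patches).** *For every $i$, $\sum_l\mathbb EO_{il}\lesssim m$.*

*Proof.* Let $a_l,b_l$ be the least and greatest ranks in $B_l$. Set

$$w=\lceil16Lk^2/(pq)^2\rceil,\qquad\lambda_0=(wL)^{-1/2}.$$

Then $m\le w\lesssim m$. If $a_l\le2w$, then $B_l(2w)$ meets $B_i(2w)$. By (G1), these indices contribute at most $2\Gamma w\lesssim m$.

Fix $l$ with $a=a_l>2w$, and put $b=b_l$. Pair rank $a-v$ with rank $b+v$ for $1\le v\le w$. Let $\Pr_\lambda$ modify the product law by giving each pair the patterns $(1,0)$ and $(0,1)$ with probabilities $pq(1+\lambda)$ and $pq(1-\lambda)$. Put $\phi(\lambda)=\mathbb E_\lambda f$.

*Sandwiching the shuffles.* Obtain $x^+$ from $x$ by exchanging each $(0,1)$ pair independently with probability $\lambda_0$. Obtain $x^-$ likewise from the $(1,0)$ pairs. Then $x^\pm$ has law $\Pr_{\pm\lambda_0}$. Each number of exchanges is binomial with mean $pq\sqrt{w/L}\ge4k$, so it is at least $2k$ except with probability $e^{-k/2}\le n^{-20}$.

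Suppose both numbers are at least $2k$ and $x$ is balanced on $B_l$. A balanced rearrangement $x'$ changes the partial sums of $x$ by at most $2k$, and only at ranks in $[a,b)$. Each exchange producing $x^+$ raises all those partial sums by one and lowers no others. The reverse holds for $x^-$. Thus $f(x^-)\le f(x')\le f(x^+)$. Since $f(x^-)\le f(x^+)$ always,

$$\mathbb EO_{il}\le\phi(\lambda_0)-\phi(-\lambda_0)+3n^{-20}.$$

*Bounding the tilt.* Differentiating the product law gives

$$\phi'(\lambda)=pq\sum_{v=1}^w\mathbb E_\lambda\Delta_{a-v,b+v}.$$

Let $Y=\sum_v(x_{a-v}-x_{b+v})$. The density of $\Pr_\lambda$ relative to $\Pr_0$ is $\prod_v\big(1+\lambda(x_{a-v}-x_{b+v})\big)\le e^{\lambda Y}$. For $|\lambda|\le\lambda_0$ we have $|\mathbb E_\lambda Y|\le\sqrt{wL}$, so $\Pr_\lambda(|Y|>2\sqrt{wL})\le2e^{-L/2}$. Outside this event the density is at most $e^2$. Therefore

$$\mathbb E_\lambda\Delta_{a-v,b+v}\le e^2(c_{a-w}-c_{b+w})+2e^{-L/2}.$$

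Since $\lambda_0w\lesssim\sqrt m$, integration yields

$$\mathbb EO_{il}\lesssim\sqrt m\,(c_{a_l-w}-c_{b_l+w})+n^{-10}.\tag{3}$$

*Counting crossings.* Expand the difference in (3) into increments $c_t-c_{t+1}$. Only $w<t\le n$ matter. If increment $t$ occurs for $l$, then $a_l\le t+w$ and $b_l>t-w$. In that case $B_l$ is split by $B_i(t-w)$, is split by $B_i(t+w)$, or lies within ranks $(t-w,t+w]$. The last alternative holds for at most $2w$ indices, because $l\in B_l$. By (G2), increment $t$ occurs $\lesssim\sqrt{mt}$ times.

Summation by parts and (2) now bound the main terms of (3), up to $\lesssim$, by

$$m\sum_{t\le n}(c_t-c_{t+1})\sqrt t=m\sum_{t\le n}c_t\big(\sqrt t-\sqrt{t-1}\big)\lesssim m\sum_{t\le n}\frac1t\lesssim m.\qquad\square$$

### B.3 Nonnegative signal and root-$n$ noise

The *scales* are the powers of two in $[2,n]$, together with $n$. Let $m^-\ge m/2$ be the scale preceding $m$, with $2^-=1$. Let $\xi_{i,m}$ be the mean type in $B_i(m^-)$ minus the mean type in $B_i(m)$. Then $x_i-\bar x=\sum_m\xi_{i,m}$.

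Let $\Pi_{i,m}$ average a function over permutations of the types in $B_i(m)$. It is an orthogonal projection in $L^2$, and projections for disjoint patches commute. Define

$$\theta_{i,m}=\Pi_{i,m}(f_i\xi_{i,m}),\qquad\Theta_m=\sum_i\theta_{i,m},\qquad\Theta=\sum_m\Theta_m.$$

We omit $m$ from subscripts when it is fixed.

For ranks $t\le m$, put $e_t=\Pi_i(fx_t)$. For $a<b\le m$, symmetrization and (O2) give

$$e_a-e_b=\tfrac12\Pi_i\big[(f(x)-f(x^{ab}))(x_a-x_b)\big]=\tfrac12\Pi_i\mathbf 1\{f(x)\ne f(x^{ab})\}.\tag{4}$$

Thus $e_t$ is nonincreasing, which implies $\theta_i\ge0$. If $m$ is a power of two, then

$$\theta_i=\frac1m\sum_{t\le m/2}(e_t-e_{t+m/2})\ \ge\ \frac am(e_a-e_b)\qquad(a<b\le m/2).\tag{5}$$

The variance formula for sampling without replacement gives $\Pi_i\xi_i^2\le1/m$, so $\theta_i\le m^{-1/2}$. Also $|\xi_i|\le1$ always, and $|\xi_i|\le3L/\sqrt m$ when $x$ is balanced on $B_i$.

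**Lemma 2 (Noise).** $\mathbb E(T-\Theta)^2\lesssim n$.

*Proof.* Fix a scale. Put $Q_i=\mathrm{Id}-\Pi_i$ and $M_i=Q_i(f_i\xi_i)$. Since $\|M_i\|_2^2\le1/m$, pairs of intersecting patches contribute at most $\Gamma n$ to $\|\sum_iM_i\|_2^2$.

For disjoint patches, commutation gives

$$\langle M_i,M_l\rangle=\langle Q_lM_i,Q_iM_l\rangle\le\tfrac12\big(\|Q_lM_i\|_2^2+\|Q_iM_l\|_2^2\big).$$

Since $\xi_i$ does not depend on $B_l$,

$$\|Q_lM_i\|_2^2\le\|\xi_iQ_lf_i\|_2^2\le\frac{9L^2}m\|Q_lf_i\|_2^2+n^{-20}.$$

On a permutation orbit with $O_{il}=0$, the rule $f_i$ is constant apart from unbalanced configurations. Hence $\|Q_lf_i\|_2^2\le\mathbb EO_{il}+n^{-20}$. Lemma 1 now gives $\|\sum_iM_i\|_2^2\lesssim n$. Apply the triangle inequality over the $O(\log n)$ scales. $\square$

### B.4 From realized effects to signal

It remains to show that $\Theta$ is rarely small when the effects are large. The next lemma converts a bound that holds after averaging over each patch into a bound on the event that $\Theta$ is small.

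**Lemma 3 (Transfer).** *Fix a scale $m$ and a constant $K\ge1$. Suppose $0\le Z_l\le1$ and $\Pi_lZ_l\le K\theta_l+\zeta_l$, where $\zeta_l\ge0$ and $\mathbb E\zeta_l\le1/n$. Then for $\tau\ge\sqrt n$,*

$$\mathbb E\Big[\mathbf 1\{\Theta\le\tau\}\sum_lZ_l\Big]\lesssim K\tau.$$

*Proof.* Let $H_l$ be the event that some rearrangement within $B_l$, balanced on $B_l$, has $\Theta_m\le\tau$. This event is invariant under permutations of $B_l$. It holds whenever $\Theta\le\tau$ and $x$ is balanced on $B_l$. The expectation in the lemma is therefore at most

$$2+K\sum_l\mathbb E[\theta_l\mathbf 1_{H_l}].$$

Let $x,x'$ be rearrangements of each other within $B_l$, both balanced on $B_l$. If $B_i$ is disjoint from $B_l$, applying the same permutation of $B_i$ to both preserves this relation. Hence $|\theta_i(x)-\theta_i(x')|\le\Pi_i(|\xi_i|O_{il})(x)$. Each of the at most $\Gamma m$ other terms changes by at most $m^{-1/2}$. It follows that

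$$|\Theta_m(x)-\Theta_m(x')|\le V_l(x):=\Gamma\sqrt m+\sum_{i:B_i\cap B_l=\emptyset}\Pi_i(|\xi_i|O_{il})(x).$$

Lemma 1 and the bounds on $\xi_i$ give $\sum_l\mathbb EV_l\lesssim n\sqrt m$. Moreover,

$$\mathbf 1_{H_l}\le\mathbf 1\{\Theta_m\le2\tau\}+V_l/\tau+\mathbf 1\{x\text{ is unbalanced on }B_l\}.$$

Multiply by $\theta_l$ and sum. Using $\sum_l\theta_l=\Theta_m$ for the first term and $\theta_l\le m^{-1/2}$ for the others,

$$\sum_l\mathbb E[\theta_l\mathbf 1_{H_l}]\lesssim\tau+n/\tau+1\lesssim\tau.\qquad\square$$

**Lemma 4 (Nearest-cell effect).** *For $\tau\ge\sqrt n$, $\mathbb E[\mathcal D\,\mathbf 1\{\Theta\le\tau\}]\lesssim\tau$.*

*Proof.* Except with probability $2n^2(1-\kappa)^L\le n^{-20}$, any $L$ consecutive ranks in any order contain both types. Fix $i$. Let $r_*$ be the largest integer with $2^{r_*+1}L\le n$. Define windows $W_0=\{1\}$ and $W_r=(2^rL-L,2^rL]$ for $1\le r\le r_*$.

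Outside the exceptional event, choose $a_r\in W_r$ with type opposite to $x_1$ for each $r\ge1$. Put $a_0=1$ and $x^{11}=x$. In the chain

$$x,\quad x^{1a_1},\quad\dots,\quad x^{1a_{r_*}},\quad x\text{ with rank }1\text{ flipped},$$

step $r\le r_*$ exchanges ranks $a_{r-1}$ and $a_r$, and the last step flips rank $a_{r_*}$. If flipping rank $1$ changes $f$, some step changes it. Thus the $i$-th summand of $\mathcal D$ is at most $Z_{i,\infty}+\sum_rZ_{i,r}$, where

$$Z_{i,r}=\mathbf 1\{f(x^{1a})\ne f((x^{1a})^{ab})\text{ for some }a\in W_{r-1},\,b\in W_r\},$$

$$Z_{i,\infty}=\mathbf 1\{\text{flipping rank }a\text{ in }x^{1a}\text{ changes }f\text{ for some }a\in W_{r_*}\}.$$

Exchanges preserve the law, and ranks in $W_{r_*}$ exceed $n/8$. By (2), $\sum_i\mathbb EZ_{i,\infty}\lesssim\sqrt n$.

For $Z_{i,r}$ use the scale $m=2^{r+1}L$. The relevant ranks satisfy $a<b\le m/2$ and $m/a\le4L$, and the exchange of $1$ with $a$ preserves each permutation orbit. Equations (4) and (5) give

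$$\Pi_{i,m}Z_{i,r}\le\sum_{a,b}2(e_a-e_b)\le8L^3\theta_{i,m}.$$

Apply Lemma 3 and sum over $r$. $\square$

**Lemma 5 (Permutation importance).** *For $\tau\ge\sqrt n$ and each power of two $m\in[2,n/2]$, $\mathbb E[\mathcal R_m\mathbf 1\{\Theta\le\tau\}]\lesssim\sqrt m\,\tau$.*

*Proof.* Fix $i$. For an interval $I$ of ranks, let $\Pi_I$ average over permutations within $I$, and let $x(I)=\sum_{t\in I}x_t$. Write $[m]=\{1,\dots,m\}$.

*One interval.* Suppose $I$ has a nearer half $I'$ and a farther half $I''$, each of length $\ell$. Put $d_I=\Pi_{I'}\Pi_{I''}f-\Pi_If$. We claim that

$$\Pi_I|d_I|\lesssim\ell^{-1/2}\,\Pi_I\big[f\cdot(x(I')-x(I''))\big]\quad\text{if }|x(I)-2\ell p|\le L\sqrt{2\ell}.\tag{6}$$

On a permutation orbit of $I$, the count $X=x(I')$ is hypergeometric and $\Pi_{I'}\Pi_{I''}f=\psi(X)$ for some function $\psi$. Exchanging a uniformly chosen one in $I''$ with a uniformly chosen zero in $I'$ couples consecutive values of $X$. Thus $\psi$ is nondecreasing by (O2).

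Take expectations on this orbit. For an integer $a$ with $F=\Pr(X>a)\in(0,1)$, we have $\mathbb E|\mathbf 1\{X>a\}-F|=2F(1-F)$ and

$$\operatorname{Cov}(\mathbf 1\{X>a\},X)=F(1-F)\big(\mathbb E[X\mid X>a]-\mathbb E[X\mid X\le a]\big).$$

The last factor is at least $1$, and also at least $\mathbb E|X-a|\ge\frac12\mathbb E|X-\mathbb EX|$. Since $\psi$ is a constant plus a nonnegative combination of such indicators,

$$\Pi_I|d_I|\le\frac{2\operatorname{Cov}(\psi(X),X)}{\max\{1,\frac12\mathbb E|X-\mathbb EX|\}}.$$

The numerator equals $\Pi_I[f\cdot(x(I')-x(I''))]$, which is therefore nonnegative on every orbit. If $\sqrt{2\ell}<2L/\kappa$, then $\ell\lesssim1$ and (6) follows. Otherwise the condition in (6) puts the fraction of ones in $[\kappa/2,1-\kappa/2]$. Hoeffding's inequality then gives

$$\kappa\ell/8\le\operatorname{Var}X\le L\sqrt\ell\;\mathbb E|X-\mathbb EX|+2\ell^2e^{-2L^2}.$$

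Hence $\sqrt\ell\lesssim\mathbb E|X-\mathbb EX|$, proving (6).

*One scale.* Let $Z_{i,m}=|\Pi_{[m/2]}f-\Pi_{[m]}f|$ and $J=(m/2,m]$. We have

$$\Pi_{[m/2]}f-\Pi_{[m]}f=\Pi_{[m/2]}(f-\Pi_Jf)+d_{[m]}.$$

Merge the dyadic subintervals of $J$ one sibling pair at a time, starting from singletons. This expresses $f-\Pi_Jf$ as a sum of permutation averages of the $d_I$, one for each dyadic $I\subseteq J$ of length at least two. The projection $\Pi=\Pi_{[2m]}$ absorbs all these averages, so

$$\Pi Z_{i,m}\le\Pi|d_{[m]}|+\sum_{I\subseteq J}\Pi|d_I|.$$

Put $e_t=\Pi(fx_t)$, now at scale $2m$, and apply (6). The intervals violating its condition contribute a remainder of total expectation at most $2ne^{-2L^2}\le1/n$.

By (5), the main term for $I=[m]$ is

$$\lesssim m^{-1/2}\sum_{t\le m/2}(e_t-e_{t+m/2})\le m^{-1/2}\sum_{t\le m}(e_t-e_{t+m})=2\sqrt m\,\theta_{i,2m}.$$

The intervals of length $2\ell$ in $J$ are disjoint and $e_t$ is nonincreasing. Their main terms therefore total $\lesssim\sqrt\ell\,(e_{m/2}-e_m)\le4\sqrt\ell\,\theta_{i,2m}$. Summing over $\ell$, Lemma 3 applies to $(Z_{i,m})_i$ at scale $2m$ with $K\lesssim\sqrt m$.

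Finally, $f$ is Boolean, so the $i$-th summand of $\mathcal R_m$ equals $|f-\Pi_{[m]}f|$. This is at most $Z_{i,2}+Z_{i,4}+\dots+Z_{i,m}$. Sum the bounds from Lemma 3. $\square$

*Proof of Proposition 1.* Lemma 2 is the first assertion. Lemmas 4 and 5 give $\mathbb E[\mathcal E\,\mathbf 1\{\Theta\le\tau\}]\lesssim\tau$ for $\tau\ge\sqrt n$. Since $\Theta\le n^2$,

$$\frac1{\Theta+\sqrt n}\le\sum_\tau\frac2\tau\,\mathbf 1\{\Theta\le\tau\},$$

where $\tau$ runs over the $O(\log n)$ values $\sqrt n,2\sqrt n,4\sqrt n,\dots$ not exceeding $2n^2$. The second assertion follows. $\square$

By Chebyshev's and Markov's inequalities, there is $\Lambda_0\lesssim1$ such that, for each $\delta'\in(0,1)$,

$$\Pr\Big[T\ge\delta'\mathcal E/\Lambda_0-\Lambda_0\sqrt{n/\delta'}\Big]\ge1-\delta'.\tag{7}$$

### B.5 Planar geometry and reduction to two types

**Regularity implies (G1) and (G2).** Assume (A1), and let $t$ be at most the number of cells. The disk of radius $\sqrt{\gamma t}$ about $\mathbf u_i$ contains at least $t$ cells. Thus the $t$-th cell has $\|\cdot\|_i$-distance at most $2\gamma^2\sqrt t$ from $\mathbf z_i$. The norm ball through that cell contains $B_i(t)$ and lies within Euclidean distance $\rho_t=3\gamma^3\sqrt t$ of $\mathbf u_i$.

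A disk of radius $\rho\ge1$ contains $O(\gamma\rho^2)$ cells. If $B_l(m)$ meets $B_i(m)$, then $|\mathbf u_l-\mathbf u_i|\le2\rho_m$. This gives (G1) with $\Gamma=O(\gamma^7)$.

If $B_i(t)$ splits $B_l(m)$, then $\mathbf u_l$ lies within $\rho_m$ of the boundary of the norm ball above. That boundary is a convex curve inside a disk of radius $\rho_t$, so its length is at most $2\pi\rho_t$. Its $\rho_m$-neighborhood is covered by $O(1+\rho_t/\rho_m)$ disks of radius $2\rho_m$. This gives (G2), again with $\Gamma=O(\gamma^7)$.

**Thinning.** Call a set $\mathcal P$ of cells *$t_0$-dense* if every disk centered at a cell and containing $t\ge t_0$ cells contains at least $t/t_0$ cells of $\mathcal P$. Such a set satisfies (A1), as a tissue in its own right, with parameter $\gamma t_0$. For disks with fewer than $t_0$ cells, the center alone supplies the required count.

Under (A2), each cell belongs independently to $\mathcal P=\{i:x_i\in\{g,h\}\}$ with probability at least $2\kappa$. The disks determine at most $N^2$ sets of cells. By the binomial tail bound, $\mathcal P$ is $t_0$-dense with probability at least $1-N^{-2}$, for some $t_0=O(\kappa^{-1}\log N)$.

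**Completing the proof.** Inequality (1) is trivial if $\Lambda/\sqrt{\delta N}\ge2$, so assume $\delta N>\Lambda^2/4$. There are at most $\kappa^{-2}$ ordered pairs of types. For large enough $C$, with probability at least $1-\delta/2$, all their sets $\mathcal P$ are $t_0$-dense and every $N_g\ge\kappa N/2$.

Fix distinct $g,h$ with $S_g^*\ge S_h^*$. Condition on the rules, on a $t_0$-dense value of $\mathcal P$ with $n=|\mathcal P|\ge2$, and on the types outside $\mathcal P$. Encode $g$ as $1$ and $h$ as $0$. This is the setting of Section B.1, with $\Gamma=O((\gamma t_0)^7)$ and

$$\mathcal E\ge N\varepsilon_{gh},\qquad T=\frac{N_gN_h}{N_g+N_h}\,(\widehat S_g-\widehat S_h).$$

Apply (7) with $\delta'=\kappa^2\delta/2$, and take a union bound over pairs. When $N_g,N_h\ge\kappa N/2$, the coefficient of the contrast lies in $[\kappa N/4,N]$. Dividing by it and enlarging $C$ proves (1).

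If $S_g^*\le S_h^*$, then (1) for the pair $(h,g)$ prevents declaring $g$ above $h$. The recovery statement follows directly from (1). $\square$

## C PROOF OF COROLLARY 1

As before, we may assume $\delta N>\Lambda^2/4$. Fix a pair and a stratum, and let $\mathcal P$ be its retained sites. Interior sites of one parity are conditionally independent given all remaining sites. Those with the same neighbor pattern have the same conditional law. Hence, given $\mathcal P$ and all types outside it, the types on $\mathcal P$ are i.i.d. on $\{g,h\}$, each with probability at least $\kappa$.

We check density. A disk centered at a grid site and containing $t$ sites, with $t$ above an absolute constant, contains at least $ct$ sites of the chosen parity whose five-site crosses are disjoint and interior. Here $c>0$ is absolute. Given all sites outside one cross, its center belongs to $\mathcal P$ with probability at least $\kappa^5$. The number of successful centers therefore dominates a binomial with mean at least $c\kappa^5t$. Thus $\mathcal P$ is $t_0$-dense with probability at least $1-N^{-2}$, for some $t_0=O(\kappa^{-5}\log N)$.

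Apply (7) with $\delta'=\kappa^6\delta/4$ to each ordered pair and each of the at most $2\kappa^{-4}$ strata. Sum over strata and divide by $N$. The boundary sites contribute at most $4/\sqrt N$ to $D_{gh}$, which is absorbed by enlarging $C$. $\square$

## D PROOF OF THEOREM 2

### D.1 The parametric limit

Compare $(\alpha_0,\alpha_1)=(\frac12+\varepsilon,\frac12)$ with $(\frac12,\frac12)$. The Kullback–Leibler divergence between the data laws is at most $2N\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt N\varepsilon\le1/4$. This proves (a).

### D.2 Imitating the opposite ranking

**Construction.** Let $\eta=N^{-1/2}$ and $\eta'=\eta/(1-\eta)\le2\eta$. Independently of $x$, draw $V$ uniformly from $[-2,3]$. Given $V$, draw a Poisson number of sets of cells, with mean $e^V\eta^{-1}(1-\eta)^{-N/2}$. Each set includes each cell independently with probability $\eta$. Put $f_i(x)=1$ if some set contains $i$ and all its other members have type $1$. These rules satisfy (O1) with $S_1^*>S_0^*$.

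**Conditional law of the outcomes.** Define

$$V'=V+(N_0-N/2)\log(1-\eta),\qquad\lambda=e^{V'}/\eta.$$

Given $(x,V')$, the number $Z$ of sets containing no type-$0$ cell is Poisson($\lambda$). For each type-$0$ cell $i$, the number of sets whose only type-$0$ member is $i$ is Poisson($\lambda\eta'$). All these counts are independent, by Poisson splitting. Each of the $Z$ sets includes the type-$1$ cells independently with probability $\eta$.

Given $(x,V',Z)$, the outcomes are therefore independent, with success probabilities $\alpha_{x_i}$, where

$$\alpha_0=1-e^{-\lambda\eta'},\qquad\alpha_1=1-(1-\eta)^Z.$$

If $V'\in[0,1]$ and $Z\le\lambda-\sqrt\lambda$, then $1-\eta\ge e^{-\eta'}$ gives

$$\alpha_0-\alpha_1\ge e^{-Z\eta'}-e^{-\lambda\eta'}\ge\eta'(\lambda-Z)e^{-\lambda\eta'}\ge e^{-2e}\eta\sqrt\lambda\ge e^{-6}N^{-1/4}.$$

These are the parameters of a local tissue with gap $\varepsilon$.

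**Comparison of the data laws.** The event $H=\{|N_0-N/2|\le\sqrt N\}$ has probability at least $3/4$. For $x\in H$ we have $|V'-V|\le2$, so the conditional density of $V'$ equals $1/5$ throughout $[0,1]$.

Let $\Pr_{v,z}$ be the law of the local tissue with the parameters corresponding to $V'=v$ and $Z=z$. Writing $\lambda=e^v/\eta$, the probability of the false declaration is at least

$$\frac15\int_0^1\sum_{z\le\lambda-\sqrt\lambda}\frac{e^{-\lambda}\lambda^z}{z!}\,\Pr\nolimits_{v,z}(\text{declaration and }H)\,dv.$$

Each of the last probabilities is at least $1/2-1/4$. Since $\lambda\ge2$, the expression is at least

$$c_0=\frac1{20}\inf_{\lambda\ge2}\Pr\big[\mathrm{Poisson}(\lambda)\le\lambda-\sqrt\lambda\big].$$

The infimum is positive, by the mass at zero for bounded $\lambda$ and by the central limit theorem for large $\lambda$. This proves (b). $\square$
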